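\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\e}{\mathrm e}
\newcommand{\F}{\mathsf F}
\newcommand{\Err}{\mathcal E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\title{Wavelet Score-Based Generative Modeling\\ at a Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Wavelet Score-based Generative Model (WSGM) builds an image from coarse to fine, with one discretized reverse diffusion per scale. Guth, Coste, De Bortoli and Mallat proved that for Gaussian fields the number of steps per scale need not grow with the image size. We prove this for non-Gaussian fields at a phase transition. For the planar Ising model and the Potts models with three and four colors, observed in Gaussian pixel noise, $O(1/\eps)$ steps per scale give a Kullback--Leibler error of $\eps$ per pixel at all resolutions simultaneously. The constant is uniform in the image size and in the temperature, down to and including the critical one. The proof uses a necessary and sufficient condition for size-independent sampling, which we verify by bounding the Fisher information of the renormalized field. For Gaussian fields we also find the exact number of vanishing moments that the wavelet must have.
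\end{abstract}

\section{Introduction}

The cost of a Score-based Generative Model (SGM) is governed by the number $N$ of steps used to discretize its reverse diffusion. To keep $N$ bounded for large images, \citet{guth22} introduced the WSGM, in which each diffusion generates the normalized wavelet coefficients of one scale given the coarser scales. Their main result (Theorem~3 of their paper) concerns stationary Gaussian fields with power spectrum proportional to $(\xi^\eta+|\omega|^\eta)^{-1}$, and compactly supported $\mathcal C^q$ wavelets with $q\ge\eta$ vanishing moments. It states that $N\le C\eps^{-2}$ steps bring the leading terms of the Kullback--Leibler (KL) error below $\eps$ per pixel, whatever the image size. They observed the same behavior numerically for a physical model at its phase transition, and asked for a theory of non-Gaussian fields.

To answer this question one must first choose the error. The KL error per pixel hardly sees the coarse scales, which contain few coefficients. Even a single-scale SGM makes it small in a size-independent number of steps when the variance and Fisher information per pixel are bounded \citep{conforti}. A phase transition, on the other hand, shows itself at coarse scales. We therefore require the error per pixel to be small \emph{at every resolution}, from the full image down to its mean value.

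This stronger requirement depends on the laws of all the coarse-grained fields. At a critical point these laws have no explicit form and need not become Gaussian. We show that, for planar Ising and Potts models, they are nevertheless regular uniformly over scales. The proof uses no log-concavity, no Lipschitz bound on scores, and no critical exponent.

Section~\ref{sec:sgm} bounds the error of one conditional SGM from above and below. Section~\ref{sec:wsgm} applies these bounds to the wavelet cascade, and Section~\ref{sec:phys} treats phase transitions. Proofs are in the appendices. The contributions are the following.
\begin{itemize}
\item The main result, Theorem~\ref{thm:potts}: one schedule of $O(1/\eps)$ steps is accurate at all resolutions for noisy planar Ising and Potts fields, for all sizes and all $\beta\le\beta_c$. For $\beta>\beta_c$ no fixed schedule is.
\item A characterization of the families of processes that a WSGM samples with a size-independent schedule (Corollary~\ref{cor:criterion}).
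\item A sharp form of the theorem of \citet{guth22} (Theorem~\ref{thm:power}). On an $n$-dimensional grid the exact condition on the wavelet is $\eta<n+2q$, with no smoothness. Under this condition $O(\eps^{-1/2})$ steps suffice for Gaussian fields and $O(\eps^{-1})$ for a class of non-Gaussian ones, at all resolutions and with no remainder term.
\end{itemize}

\section{Sampling and Discretization of Conditional Diffusions}\label{sec:sgm}

\subsection{Conditional Score-Based Models}

\paragraph{Noising and generation}
Let $y\in\R^m$ be a random vector with $\E|y|^2=m$, to be sampled given another random variable $w$. We assume that the conditional differential entropy $H(y|w)$ is finite. The Ornstein--Uhlenbeck process started from $y$ has marginals
\[
y_t=\e^{-t}y+(1-\e^{-2t})^{1/2}z,\qquad z\sim\mathcal N(0,\Id),
\]
with conditional densities $p_t(\cdot|w)$ and scores $s_t=\nabla\log p_t(\cdot|w)$. A \emph{schedule} is a sequence $0=t_0<\dots<t_N=T$, with steps $\delta_k=t_k-t_{k-1}$. As in \citet{guth22}, the sampler is the Euler--Maruyama recursion
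\begin{equation}\label{eq:em}
\tilde y_{t_{k-1}}=\tilde y_{t_k}+\delta_k\{\tilde y_{t_k}+2s_{t_k}(\tilde y_{t_k}|w)\}+\sqrt{2\delta_k}\,z_k ,
\end{equation}
where $\tilde y_T$ and the $z_k$ are independent standard Gaussian vectors. Scores are exact, as in their theorem. If $\tilde p(\cdot|w)$ is the law of $\tilde y_0$, the error per coordinate is
\[
e=m^{-1}\,\E\,\KL\big(p_0(\cdot|w)\,\|\,\tilde p(\cdot|w)\big).
\]

\paragraph{Schedules}
For $0<\delta\le1/16$ we use the \emph{uniform} schedule $\delta_k=\delta$ and the \emph{graded} schedule $\delta_k=\delta\,\e^{t_{k-1}}$. Both stop at the first $N$ with $t_N\ge\frac12\log(1/\delta)$, and we call either one a \emph{$\delta$-schedule}. The uniform schedule has $\lceil(2\delta)^{-1}\log(1/\delta)\rceil$ steps. The graded one has
\[
N\le 2/\delta
\]
steps, because $\delta_k\le\sqrt\delta\le1/4$ and hence $\e^{-t_{k-1}}-\e^{-t_k}\ge\delta/2$.

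\subsection{Discretization Error and Entropy Regularity}

The error is controlled in both directions by the entropy that a small amount of noise adds to $y$:
\[
\Omega(t)=m^{-1}\{H(y_t|w)-H(y|w)\}.
\]

\begin{theorem}\label{thm:entropy}
(i) For a $\delta$-schedule, $e\le C\{\Omega(\delta)+\delta\}$, where $C$ is universal.

(ii) For any schedule and any $t>0$, $e\ge\Omega(t)-(\e^{2t}-1)/(4\delta_1)$.
\end{theorem}

The proof is in Appendix~\ref{app:sgm}. Part (i) is a variant, for the recursion \eqref{eq:em}, of the Fisher information bounds of \citet{conforti} and \citet{koike}. Part (ii) shows that $\Omega$ must be controlled under any schedule.

We will bound $\Omega$ through the Fisher information matrix $\F(X)=\E[\nabla\log p(X)\nabla\log p(X)^\top]$ of a vector $X$ with density $p$. For a Gaussian vector it is the inverse covariance.

\section{Size-Independent Sampling with Wavelets}\label{sec:wsgm}

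\subsection{The Wavelet Cascade and Its Error at All Resolutions}

\paragraph{Normalized wavelet coefficients}
Let $x$ be a random signal on $(\Z/L\Z)^n$, with $L=2^J$, $d=L^n$, finite second moments and finite entropy. We use periodic tensor-product wavelets from a compactly supported orthonormal multiresolution analysis, with scaling function $\phi$ and $q\ge1$ vanishing moments \citep{mallat}. Let $G$ and $\bar G$ be the low-pass and high-pass filtering and subsampling operators, and set
\[
x_0=x,\qquad x_j=Gx_{j-1},\qquad \bar x_j=\bar Gx_{j-1}\qquad(1\le j\le J).
\]
The image $x_j$ has $d_j=2^{-nj}d$ pixels, and $\bar x_j$ has $m_j=d_{j-1}-d_j$ coordinates. We also put $\bar x_{J+1}=x_J=d^{-1/2}\sum_ux(u)$ and $m_{J+1}=1$. The normalization factors are $\gamma_j^2=\E|\bar x_j|^2/m_j$.

\paragraph{Cascaded generation}
For $j=J+1,\dots,1$, the WSGM runs \eqref{eq:em} for the pair $y=\bar x_j/\gamma_j$, $w=x_j$, and then reconstructs $x_{j-1}$. The stage $j=J+1$ has no conditioning. Let $e_j$ and $\Omega_j$ be the quantities of Section~\ref{sec:sgm} at stage $j$. Let $\Err_j$ be the KL divergence from the law of $x_j$ to the law of its generated version $\tilde x_j$, per pixel. By the chain rule,
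\begin{equation}\label{eq:chain}
\Err_j=\frac{\KL(\mathrm{Law}(x_j)\,\|\,\mathrm{Law}(\tilde x_j))}{d_j}=\frac1{d_j}\sum_{i=j+1}^{J+1}m_ie_i .
\end{equation}
\citet{guth22} bound $\Err_0$. We bound
\[
\Err=\max_{0\le j\le J}\Err_j .
\]
By Pinsker's inequality, $\Err\le\eps$ implies that each $x_j$ is generated within total variation $(d_j\eps/2)^{1/2}$. A thumbnail of fixed size is thus accurate however large the image is.

This error separates the cascade from a single-scale SGM. Take a Gaussian field with unit pixel variance and spectrum $P\propto(\xi^\eta+|\omega|^\eta)^{-1}$, where $\xi=2\pi/L$. Then $x_J$ has variance $P(0)\ge L^c$ for large $L$. If \eqref{eq:em} is applied directly to $x$, the variance $v_k$ of this Fourier mode satisfies $v_{k-1}+1\le(1+\delta_k)^2(v_k+1)$, so $v_0\le2\e^{2T}$. Keeping $\Err_J$ bounded with steps $\delta_k\le1$ therefore takes at least $c\log L-C$ steps.

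\begin{corollary}\label{cor:criterion}
For any family of processes, of arbitrary sizes, the following are equivalent.
\begin{enumerate}
\item[(a)] For each $\eps>0$, a single schedule gives $\Err\le\eps$ for all members of the family.
\item[(b)] As $t\to0$, $\max_j\Omega_j(t)\to0$ uniformly over the family.
\end{enumerate}
Moreover, for a $\delta$-schedule and a universal constant $C$,
\begin{equation}\label{eq:fisher}
e_j\le C\delta\,(1+\mathcal K_j),\qquad\text{where}\quad \mathcal K_j=\gamma_j^2\,\Tr\F(x_{j-1})/d_{j-1},
\end{equation}
and consequently $\Err\le C\delta\,(1+\max_j\mathcal K_j)$.
\end{corollary}

The product $\mathcal K_j$ of a variance and a Fisher information replaces the condition number of the Gaussian theory. The rest of the paper is devoted to bounding it.

\paragraph{Related work}
The conditional wavelet factorization comes from \citet{marchand}, who found numerically that it avoids critical slowing down. \citet{guth23} prove learning and sampling guarantees when all the conditional laws are strongly log-concave. For scalar-potential energies they prove this property in a high-frequency band, and carry it to coarser scales by assuming self-similarity. We know of no earlier proof of a scale-independent step count at a non-Gaussian critical point.

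For general targets, KL bounds of first order in the step size are given by \citet{benton}, \citet{conforti} and \citet{koike}. The last two remove early stopping when the Fisher information is finite. \citet{jiao} obtain second-order bounds, with early stopping and logarithmic factors, which are linear in the dimension under a Lipschitz condition on the scores. With a different sampler, about $\sqrt d$ score queries suffice for general distributions \citep{chen-settling}. None of these results controls the regularity of the coarse-grained fields, which by Corollary~\ref{cor:criterion} is necessary for our purpose. Second-order accuracy on a fixed Gaussian target is known \citep{jiao,hurault}. What Theorem~\ref{thm:power}(ii) adds is uniformity over sizes and resolutions under the sharp condition on the wavelet.

The closest probabilistic work is by \citet{cgn}. They prove that the scaling limit of the critical Ising magnetization in a square has a smooth density, by bounding its characteristic function with a product over mesoscopic clusters. We use their idea. Our estimate concerns the joint law of arbitrarily many overlapping averages, on the lattice, and uniformly in the temperature. To get this last uniformity we adapt the hyperscaling argument of \citet{bcks}.

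\subsection{Discretization and Accuracy for Power-Law Processes}

If $x$ is centered and stationary, its covariance and its Fisher matrix are both diagonal in the Fourier basis. Denote their eigenvalues by $P(\omega)$ and $\hat\F(\omega)$. Let
\[
W(\omega)=\xi^\eta+|\omega|^\eta,\qquad \xi,\eta>0,
\]
where $|\omega|$ is the distance from $\omega$ to $2\pi\Z^n$.

\begin{theorem}\label{thm:power}
Let $x$ be centered and stationary. Below, $C$ depends only on $n$, $\eta$ and the wavelet.
\begin{enumerate}
\item[(i)] If $\eta<n+2q$, $P\le A_1/W$ and $\hat\F\le A_2W$, then a $\delta$-schedule gives $\Err\le CA_1A_2\,\delta$.
\item[(ii)] If $\eta<n+2q$ and $x$ is Gaussian with $P=A_1/W$, then a $\delta$-schedule gives $\Err\le C\delta^2$. In particular, $N\le C\eps^{-1/2}$ graded steps give $\Err\le\eps$, for $0<\eps\le1$.
\item[(iii)] Suppose that the wavelet has exactly $q$ vanishing moments and $\eta\ge n+2q$. If $x$ is Gaussian with $P=A_1/W$ and $\xi=2\pi/L$, then $\Err_0\to\infty$ as $L\to\infty$ for every fixed schedule.
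\end{enumerate}
\end{theorem}

For example, Haar wavelets suffice for images exactly when $\eta<4$. Part (i) covers the fields obtained by applying the filter $W^{-1/2}$ to centered i.i.d.\ noise of finite variance and Fisher information. By Lemma~\ref{lem:mix} below, it also covers the noise $S(u)z(u)$, where $z$ is Gaussian white noise and $S$ is any independent stationary field with $\E S^2+\E S^{-2}<\infty$. The proof is in Appendix~\ref{app:power}.

\section{Physical Processes at a Phase Transition}\label{sec:phys}

\subsection{Ising and Potts Fields}

The Potts model with $Q$ colors on $(\Z/L\Z)^2$ gives a coloring $\sigma$ a probability proportional to $\exp(\beta\sum_{\{u,v\}}\mathbf 1_{\sigma(u)=\sigma(v)})$, where the sum is over edges. The case $Q=2$ is the Ising model. For $Q\in\{2,3,4\}$ there is a continuous phase transition at $\beta_c=\log(1+\sqrt Q)$ \citep{bdc,dst}.

A KL error can only be finite if the data have a density, so we add pixel noise. Let
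\begin{equation}\label{eq:field}
x=\rho*g(\sigma)+\zeta .
\end{equation}
Here $g$ assigns to each color a gray level, with mean $0$ and variance $1$ over the $Q$ colors. The filter $\rho\ge0$ is supported in $\{-1,0,1\}^2$ and has total mass in $[1,4]$. The noise $\zeta$ is an independent centered stationary Gaussian field with spectrum in $[\nu,1/\nu]$, for some $\nu>0$. The simplest example is an Ising configuration plus white noise.

The class \eqref{eq:field} also contains a Gibbs distribution with a scalar potential, which is the type of physical model considered by \citet{guth22}. Take $Q=2$, $g=\pm1$, $\beta\le\beta_c$ and $K=2\,\Id+\frac\beta2\mathsf A$, where $\mathsf A$ is the adjacency matrix. Since $\beta_c<1$, $K$ is uniformly positive definite. Summing over $\sigma$ shows that the Hubbard--Stratonovich field $x=Kg(\sigma)+K^{1/2}z$ has energy
\[
\tfrac12x^\top K^{-1}x-\textstyle\sum_u\log\cosh x(u).
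\]

We need a mild condition on the wavelet. Let the one-dimensional low-pass filter be supported in $\{0,\dots,M\}$, with nonzero end coefficients. We call the wavelet \emph{admissible} if it is the Haar wavelet, or if its one-dimensional scaling function is continuous and its translates by $0,-1,\dots,1-M$ are linearly independent on $(0,1)$. All Daubechies wavelets are admissible \citep{meyer,lemarie}.

\begin{theorem}\label{thm:potts}
Let $Q\in\{2,3,4\}$, let $x$ be given by \eqref{eq:field}, and let the wavelet be admissible. There is a constant $C$, depending only on $Q$, $g$, $\nu$ and the wavelet, with the following property. For all $L=2^J\ge4$, all $0\le\beta\le\beta_c$ and every $\delta$-schedule,
\[
\max_j\mathcal K_j\le C\qquad\text{and}\qquad\Err\le C\delta .
\]
In particular, for $0<\eps\le1$, a graded schedule with
\[
N\le C/\eps
\]
steps per scale gives $\Err\le\eps$. Conversely, if $\beta>\beta_c$, then $\Err\to\infty$ as $L\to\infty$ for every fixed schedule.
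\end{theorem}

The critical Ising field has a non-Gaussian scaling limit \citep{cgn}, so this is not a perturbation of the Gaussian case. Nor is it explained by the noise $\zeta$. At $\beta_c$ the factors $\gamma_j$ diverge with the scale, and the noise alone only gives $\mathcal K_j\le\gamma_j^2/\nu$.

The regularity comes from the spins. In the random-cluster representation, $x_j$ is a sum of independent discrete contributions, one per cluster. Clusters of each size fill the gaps between the values produced by larger clusters, and $\zeta$ fills those left by the smallest. We show that one sequence $\chi_j$, built from connection probabilities, satisfies both $\gamma_j^2\le C\chi_j$ and $\Tr\F(x_j)/d_j\le C/\chi_j$. The failure for $\beta>\beta_c$ is proved for the mean value of the image, whose law becomes discrete in the limit. The proof is in Appendix~\ref{app:potts}.

\subsection{The $\varphi^4$ Model}

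The $\varphi^4$ model on $(\Z/L\Z)^n$ has density proportional to $\e^{-E}$, with
\[
E(x)=\tfrac\beta2\textstyle\sum_{|u-v|=1}(x(u)-x(v))^2+\sum_u(x(u)^2-1)^2 .
\]
We do not prove the analogue of Theorem~\ref{thm:potts} for it. A weaker statement follows directly from \eqref{eq:fisher}: at every temperature, accuracy at all resolutions takes a number of coordinate updates linear in $d$.

\begin{proposition}\label{prop:phi4}
For the $\varphi^4$ model with any $\beta\ge0$, a $\delta$-schedule gives $\Err_0\le C(1+\beta)\delta$, where $C$ depends only on $n$. For $0<\eps\le1$, there are scale-dependent schedules with $N_j$ steps such that $\Err\le\eps$ and $\sum_jm_jN_j\le C(1+\beta)\,d/\eps$.
\end{proposition}

\section{Discussion}

A WSGM admits a size-independent schedule exactly when the entropy of its normalized wavelet coefficients is uniformly stable under small noise. We verified this for a class of power-law fields, and for planar Ising and Potts fields up to the critical point.

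The results count steps with exact scores, and errors are measured per pixel. They do not bound the cost of learning or evaluating the scores. We do not know whether the rate $\eps^{-1}$ of Theorem~\ref{thm:potts} can be improved to the Gaussian rate $\eps^{-1/2}$. It also remains open whether one schedule serves all resolutions of the critical $\varphi^4$ model or of the three-dimensional Ising model. For $\beta\le\beta_c$, the only specifically planar input in our proof is the annulus estimate (R3) of Appendix~\ref{app:potts}.

\appendix

\section{Organization of the Appendices}

Appendix~\ref{app:sgm} proves Theorem~\ref{thm:entropy} and Corollary~\ref{cor:criterion}. Appendix~\ref{app:fisher} contains two lemmas on Fisher information. Theorems~\ref{thm:power} and~\ref{thm:potts} are proved in Appendices~\ref{app:power} and~\ref{app:potts}, and Proposition~\ref{prop:phi4} in Appendix~\ref{app:phi4}. Positive constants $c,C$ may change from line to line. They depend only on the parameters allowed in the statement being proved.

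\section{Proofs of Theorem~\ref{thm:entropy} and Corollary~\ref{cor:criterion}}\label{app:sgm}

\subsection{One step}

Let $r_t=s_t(y_t|w)+y_t$ and $I(t)=\E|r_t|^2/m$. Since $\E|y_t|^2=m$,
\begin{equation}\label{eq:D}
D(t):=m^{-1}\E\,\KL(p_t(\cdot|w)\|\mathcal N(0,\Id))=\tfrac12\log(2\pi\e)-m^{-1}H(y_t|w)\le-\tfrac12\log(1-\e^{-2t}).
\end{equation}
The inequality holds because $H(y_t|w)\ge H(y_t|y,w)$. We use two classical facts \citep[Chapter~5]{bgl}: de Bruijn's identity $D(u)-D(t)=\int_u^tI$, and the fact that $\e^{2t}I(t)$ is nonincreasing. In particular $\Omega(t)=D(0)-D(t)\ge tI(t)$.

Let $0\le u<t$, $h=t-u$ and $v=1-\e^{-2h}$. Tweedie's formula gives
\[
\mu^*:=\E[y_u|y_t,w]=\e^{-h}y_t+2\sinh(h)\,r_t .
\]
As $\E|y_u-\e^{-h}y_t|^2=mv$, orthogonality yields $\E|y_u-\mu^*|^2=m\{v-4\sinh^2(h)I(t)\}$. We also have
\[
H(y_u|y_t,w)=H(y_u|w)+\tfrac m2\log(2\pi\e v)-H(y_t|w).
\]
Hence, for any function $\mu$ of $(y_t,w)$ and any $v'>0$, the mean KL divergence per coordinate from the law of $y_u$ given $(y_t,w)$ to $\mathcal N(\mu,v'\Id)$ equals
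\begin{equation}\label{eq:onestep}
\int_u^tI+\frac12\log\frac{v'}v-\frac12+\frac{v-4\sinh^2(h)I(t)+\E|\mu-\mu^*|^2/m}{2v'} .
\end{equation}
Exact one-step identities of this kind also appear in \citet{chen-high}.

\subsection{Proof of Theorem~\ref{thm:entropy}}

\paragraph{Upper bound}
Let $\Delta_k$ be the mean KL divergence per coordinate between the conditional laws of $y_{t_k}$ and $\tilde y_{t_k}$. By \eqref{eq:D}, $\Delta_N=D(T)\le\delta$.

For $k\ge2$ we write the step \eqref{eq:em} as a slightly longer reverse step followed by forward noising. A similar comparison is used by \citet{jiao}. Put $\tau_k=-\frac14\log(1-2\delta_k)-\delta_k/2$. Since $\delta_k\le1/4$ and $\delta_k\le2\delta_{k-1}$, we have $0\le\tau_k\le\delta_k^2\le\delta_{k-1}/2$. Let $h_k=\delta_k+\tau_k$ and $u_k=t_k-h_k$. Started from $y_{t_k}$, the step \eqref{eq:em} is the composition of the Gaussian kernel with parameters
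\[
\mu=\e^{\tau_k}\{(1-\delta_k)y_{t_k}+2\delta_kr_{t_k}\},\qquad v'=1-\e^{-2h_k},
\]
and of the Ornstein--Uhlenbeck kernel over time $\tau_k$. Indeed the means agree, and the total variance is $1-\e^{-2\delta_k-4\tau_k}=2\delta_k$.

Apply \eqref{eq:onestep} on $[u_k,t_k]$. Here $v'=v\ge c\delta_k$ and $2\sinh^2(h_k)/v=(\e^{2h_k}-1)/2\ge h_k$. Also $|\mu-\mu^*|\le C\delta_k^2(|y_{t_k}|+|r_{t_k}|)$. The Ornstein--Uhlenbeck kernel maps $p_{u_k}$ to $p_{t_{k-1}}$, so the chain rule and data processing give
\[
\Delta_{k-1}\le\Delta_k+h_k\{I(u_k)-I(t_k)\}+C\delta_k^3\{1+I(t_k)\}.
\]
For $k=1$, apply \eqref{eq:onestep} on $[0,\delta]$ with $v'=2\delta\in[v,\e^{2\delta}v]$. This gives
\[
\Delta_0\le\Delta_1+\Omega(\delta)+\delta+C\delta^3\{1+I(\delta)\}.
\]
The intervals $(u_k,t_k]$, $k\ge2$, lie in $[\delta/2,\infty)$ and cover each point at most twice. Their lengths satisfy $h_k\le C\delta\e^{u_k}$. Integrating by parts and using the monotonicity of $\e^{2t}I(t)$,
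\[
\sum_{k\ge2}h_k\{I(u_k)-I(t_k)\}\le C\delta\int_{\delta/2}^\infty\e^t\,(-\mathrm dI(t))\le C\delta\,I(\delta/2)\le C\,\Omega(\delta).
\]
Finally $\sum_k\delta_k^3\le\delta^2\int_0^T\e^{2t}\mathrm dt\le\delta$, and $\delta I(t_k)\le\delta I(\delta)\le\Omega(\delta)$. Summing over $k$ proves (i).

\paragraph{Lower bound}
The density $\tilde p(\cdot|w)$ is a convolution with $\mathcal N(0,2\delta_1\Id)$. Therefore $f=-\log\tilde p(\cdot|w)$ is bounded below, and $f(y)-|y|^2/(4\delta_1)$ is concave. It follows that $f(y+a)+f(y-a)\le2f(y)+|a|^2/(2\delta_1)$. Take $a=(\e^{2t}-1)^{1/2}z$, so that $y_t=\e^{-t}(y+a)$. Gibbs' inequality and the symmetry of $z$ give
\[
H(y_t|w)\le H(y+a|w)\le\E f(y+a)\le\E f(y)+m\,\frac{\e^{2t}-1}{4\delta_1}.
\]
Since $\E f(y)=H(y|w)+me$, this is (ii). \qed

\subsection{Proof of Corollary~\ref{cor:criterion}}

The sum \eqref{eq:chain} is a convex combination in which $e_{j+1}$ has weight at least $1/2$. Hence $\frac12\max_je_j\le\Err\le\max_je_j$, and (b) implies (a) by Theorem~\ref{thm:entropy}(i). If (a) holds, Theorem~\ref{thm:entropy}(ii) gives $\Omega_j(t)\le2\eps+(\e^{2t}-1)/(4\delta_1)$, with $\delta_1$ depending only on $\eps$. Letting $t\to0$ and then $\eps\to0$ gives (b).

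The conditional score of $\bar x_j$ given $x_j$ is $\bar G$ applied to the score of $x_{j-1}$. At stage $j$ we thus have
\[
I(0)=m_j^{-1}\E|s_0|^2-1\le\gamma_j^2\Tr\F(x_{j-1})/m_j\le2\mathcal K_j .
\]
So $\Omega_j(\delta)\le\delta I(0)\le2\delta\mathcal K_j$, which proves \eqref{eq:fisher}. \qed

\section{Two Lemmas on Fisher Information}\label{app:fisher}

The first lemma combines the standard data processing and convexity properties.

\begin{lemma}\label{lem:mix}
Let $X=AY+R$, where the matrix $A$ and the vector $R$ are measurable with respect to a $\sigma$-field $\mathcal G$. Let $v$ be $\mathcal G$-measurable and such that $a=Av$ is deterministic. Then $a^\top\F(X)a\le\E[v^\top\F(Y|\mathcal G)v]$, where $\F(Y|\mathcal G)$ is the Fisher matrix of the conditional law of $Y$.
\end{lemma}

\begin{proof}
By integration by parts and duality in $L^2$, $a^\top\F(X)a$ is the least $K$ such that $(\E\,\partial_af(X))^2\le K\,\E f(X)^2$ for all $f\in\mathcal C^1_b$. Applied to the conditional law of $Y$ and the function $f(A\cdot+R)$, this gives
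\[
|\E[\partial_af(X)|\mathcal G]|\le(v^\top\F(Y|\mathcal G)v)^{1/2}\,\E[f(X)^2|\mathcal G]^{1/2}.
\]
Take expectations and use the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:smooth}
Suppose that $Y\in\R^m$ satisfies $|\E\,\e^{\mathrm i\theta\cdot Y}|\le A\e^{-|\theta|^\alpha/A}$ for all $\theta$, and $\PP(|Y|>r)\le A\e^{-r^2/A}$ for all $r\ge0$, where $A,\alpha>0$. Then $\Tr\F(Y)\le C(m,A,\alpha)$.
\end{lemma}

\begin{proof}
By Fourier inversion, $Y$ has a smooth density $f$ whose derivatives of order at most $3$ are bounded by $C$. As $f$ is bounded and Lipschitz, $f(y)^{m+1}\le C\,\PP(|Y-y|\le1)$. Hence $f(y)\le C\e^{-c|y|^2}$. For $0<h\le1$, Taylor's formula gives
\[
|\partial_i^2f(y)|\le4h^{-2}\sup_{|y'-y|\le1}f(y')+Ch .
\]
Optimizing in $h$, we find that $S(y)=\sup_{|y'-y|\le1}(f+|\partial_i^2f|)(y')$ is at most $C\e^{-c|y|^2}$.

We finish with the argument of \citet{glaeser}. Since $f\ge0$, we have $h|\partial_if(y)|\le f(y)+h^2S(y)/2$ for $0<h\le1$. Where $f>0$, the choice $h=(f/S)^{1/2}$ gives $(\partial_if)^2/f\le9S/4$, which is integrable. Where $f=0$, the gradient vanishes.
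\end{proof}

\section{Proof of Theorem~\ref{thm:power}}\label{app:power}

Put $W_j=\xi^\eta+2^{-j\eta}$. Let $\phi_j$ be the cascaded low-pass filter on $\Z^n$, so that $x_j(k)=\sum_{u\in\Z^n}x(u)\phi_j(u-2^jk)$ with $x$ extended periodically.

\subsection{General processes}

\paragraph{Variance}
A discrete wavelet $\psi$ at scale $j\le J$ has unit norm and a support of width at most $C2^j$. It is orthogonal to polynomials of degree less than $q$. By Taylor's formula, $|\hat\psi(\omega)|^2\le C2^{nj}(2^j|\omega|)^{2q}$.

The variance of the corresponding coefficient is $d^{-1}\sum_\omega P(\omega)|\hat\psi(\omega)|^2$, where $d^{-1}\sum_\omega|\hat\psi(\omega)|^2=1$. We have $W(\omega)\ge W_j\min\{1,(2^j|\omega|)^\eta\}$. With $h=2\pi2^j/L$, it follows that
\begin{equation}\label{eq:var}
\gamma_j^2\le\frac{A_1}{W_j}\Big(1+Ch^n\sum_{k\in\Z^n,\ 0<h|k|\le1}(h|k|)^{2q-\eta}\Big)\le\frac{CA_1}{W_j},
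\end{equation}
because $2q-\eta>-n$.

\paragraph{Fisher information}
Orthonormality and compact support imply $\sum_{k\in\Z^n}|\hat\phi(\theta+2\pi k)|^2=1$ for every $\theta$. By continuity and compactness, every $\theta$ has a representative $\theta'$ modulo $2\pi\Z^n$, of norm at most $C$, with $|\hat\phi(\theta')|\ge c$.

Let $\theta$ be a frequency of the grid of $x_j$. Then $\omega=2^{-j}\theta'$ is a frequency of the fine grid. The scaling equation $\hat\phi(2^j\omega)=2^{-nj/2}\hat\phi_j(\omega)\hat\phi(\omega)$ and the bound $|\hat\phi|\le1$ give $2^{-nj/2}|\hat\phi_j(\omega)|\ge c$. So the map $x\mapsto x_j$ sends the unit Fourier vector of frequency $\omega$ to a multiple, of modulus at least $c$, of the unit Fourier vector of frequency $\theta$. By Lemma~\ref{lem:mix}, applied to real and imaginary parts, the eigenvalue of the circulant matrix $\F(x_j)$ at $\theta$ is at most $C\hat\F(\omega)$. Therefore
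\begin{equation}\label{eq:Fop}
\F(x_j)\le CA_2W_j\,\Id .
\end{equation}

Since $W_{j-1}\le2^\eta W_j$, \eqref{eq:var} and \eqref{eq:Fop} give $\mathcal K_j\le CA_1A_2$ for $j\le J$. Also $\mathcal K_{J+1}\le P(0)\hat\F(0)\le A_1A_2$. The Cram\'er--Rao inequality gives $A_1A_2\ge1$, so (i) follows from Corollary~\ref{cor:criterion}.

\subsection{Gaussian processes}

By scaling we may take $P=1/W$, so that $\hat\F=W$.

\paragraph{Conditional covariances}
Let $\Sigma_{j-1}$ be the covariance of $x_{j-1}$. The precision matrix of $\bar x_j$ given $x_j$ is $\bar G\Sigma_{j-1}^{-1}\bar G^\top$. By \eqref{eq:Fop} it is at most $CW_j\Id$. We claim that it is at least $cW_j\Id$.

A vector $f$ in the range of $\bar G^\top$ satisfies $Gf=0$. In Fourier variables this reads
\[
\textstyle\sum_{a\in\{0,\pi\}^n}\overline{\hat\phi_1(\theta+a)}\,\hat f(\theta+a)=0 .
\]
Here $\hat\phi_1(0)\ne0$, and $\hat\phi_1(a)=0$ for $a\neq0$. For a small fixed $\theta_0$, we deduce $|\hat f(\theta)|^2\le\sum_{a\ne0}|\hat f(\theta+a)|^2$ when $|\theta|<\theta_0$. Thus at least half of the energy of $f$ lies at frequencies $|\theta|\ge\theta_0$. At such a frequency, the eigenvalue of $\Sigma_{j-1}$ is a convex combination of the values $P(\omega)$ with $2^{j-1}\omega\equiv\theta$. These $\omega$ satisfy $|\omega|\ge2^{1-j}\theta_0$, so the eigenvalue is at most $C/W_j$. This proves the claim.

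Variances dominate conditional variances, so $\gamma_j^2\ge c/W_j$. Together with \eqref{eq:var}, this shows that at each stage the conditional law of $y$ is Gaussian, with covariance eigenvalues in $[1/C,C]$. Its conditional mean has expected squared norm at most $m_j$. Both facts are trivial at stage $J+1$.

\paragraph{Second-order accuracy}
In an eigenbasis, \eqref{eq:em} splits into scalar recursions with targets $\mathcal N(\mu,\lambda)$, $\lambda\in[1/C,C]$. Put $\mu_t=\e^{-t}\mu$ and $\lambda_t=1+(\lambda-1)\e^{-2t}$. Step $k$ is
\[
\tilde y\mapsto\varrho_k\tilde y+2\delta_k\mu_{t_k}/\lambda_{t_k}+\sqrt{2\delta_k}z_k,\qquad\varrho_k=1+\delta_k-2\delta_k/\lambda_{t_k}.
\]
It maps the exact mean and variance at time $t_k$ to
\[
(1+\delta_k)\mu_{t_k}=\mu_{t_{k-1}}+O(\delta_k^2\e^{-t_k}|\mu|),\qquad\varrho_k^2\lambda_{t_k}+2\delta_k=\lambda_{t_{k-1}}+O(\delta_k^2).
\]
It multiplies earlier errors in the mean by $\varrho_k$, and earlier errors in the variance by $\varrho_k^2$. Since $|\varrho_k|\le1-\delta_k+C\delta_k\e^{-2t_k}$, we have $|\varrho_1\cdots\varrho_k|\le C\e^{-t_k}$. Including the initial errors, the final errors in mean and variance are at most $C|\mu|S$ and $CS$, where
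\[
S=\e^{-2T}+\textstyle\sum_k\delta_k^2\e^{-2t_k}\le\delta+\delta\sum_k\delta_k\e^{-t_k}\le2\delta .
\]
For $\delta\le c$ the scalar KL divergence is therefore at most $C\delta^2(1+\mu^2)$. Summing over coordinates gives $e_j\le C\delta^2$. For $\delta>c$ the bound follows from (i). This proves (ii).

\paragraph{Necessity}
Under the assumptions of (iii), one of the finest wavelets satisfies $|\hat\psi(\omega)|\ge c|\omega_1|^q$ near $0$. Also $W(\omega)\le2|\omega|^\eta$ at nonzero frequencies. Since $\eta\ge n+2q$,
\[
\gamma_1^2\ge\frac cd\sum_{0<|\omega|\le c}|\omega_1|^{2q}|\omega|^{-\eta}\longrightarrow\infty .
\]
On the other hand, $H(x_0)\le Cd$ because $\log|\omega|$ is integrable, and $H(x_1)\ge-Cd$ because $P\ge c$. Hence $H(\bar x_1|x_1)\le Cd$. At stage $1$ this gives $D(0)\ge\log\gamma_1-C$, so $\Omega_1(1)\to\infty$ by \eqref{eq:D}. Theorem~\ref{thm:entropy}(ii) then gives $\Err_0\ge e_1/2\to\infty$. \qed

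\section{Proof of Theorem~\ref{thm:potts}}\label{app:potts}

\subsection{Random-cluster setting}

The random-cluster measure on a finite graph gives a set of open edges a weight $(\e^\beta-1)^{\#\text{open edges}}\,Q^{\#\text{clusters}}$. Clusters are connected components, including isolated vertices. We write $\PP$ for this measure on the torus, and $u\leftrightarrow v$ if $u$ and $v$ lie in the same cluster. On a subgraph $\Lambda$, the free measure is $\PP^0_\Lambda$. The wired measure $\PP^1_\Lambda$ is obtained by identifying all boundary vertices.

Distances between vertices are $\ell^\infty$ distances. Let $\Lambda_r(u)$ be the box of radius $r$ around $u$. The annulus $A_r(u)$ consists of the edges of $\Lambda_{2r}(u)$ that are not in $\Lambda_r(u)$. It is \emph{crossed} if its open edges connect $\partial\Lambda_r(u)$ to $\partial\Lambda_{2r}(u)$. We use four known results.

\begin{enumerate}
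\item[(R1)] \emph{Coupling} \citep[Chapter~1]{grimmett}. Giving the clusters independent uniform colors produces the Potts model. Thus $g(\sigma)=\sum_\Gamma\epsilon_\Gamma\mathbf 1_\Gamma$, where $\Gamma$ runs over the clusters. Given the edges, the $\epsilon_\Gamma$ are i.i.d., bounded, centered and of variance $1$.

\item[(R2)] \emph{Markov property and comparison} \citep[Chapters~3 and~4]{grimmett}. Given the edges outside $\Lambda$, the edges in $\Lambda$ follow a random-cluster measure with the induced boundary wiring. This measure lies stochastically between $\PP^0_\Lambda$ and $\PP^1_\Lambda$. All these measures are positively associated and increase with $\beta$. Free measures increase with the domain, and wired measures decrease. Each edge is closed with conditional probability at least $\e^{-\beta}$.

\item[(R3)] \emph{Annulus estimate}. There is $c_0>0$ such that $\PP^1_{A_r}(A_r\text{ is not crossed})\ge c_0$ for all $r\ge1$ and $\beta\le\beta_c$.

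This is a standard form of \citet[Theorems~3 and~4, property P5 and the remark on it]{dst}. They prove that at $\beta_c$ a rectangle of fixed shape, at proportional distance from the boundary, is crossed with probability bounded below, uniformly in its size and in the boundary condition. By self-duality and positive association, four dual crossings form a circuit in $A_r$ with probability bounded below. Bounded $r$ and $\beta<\beta_c$ are handled by (R2).

\item[(R4)] \emph{Ordered phase}. For $\beta>\beta_c$ the infinite-volume measure is unique, and its infinite cluster has density $\vartheta>0$. For every $\eps>0$, under the free measure on a square of side $L$, some cluster has at least $(\vartheta-\eps)L^2$ vertices with probability tending to $1$. See \citet[Theorem~1]{cm}. Their hypothesis, exponential decay of dual connections, holds for all $\beta>\beta_c$ by \citet{bdc}.
\end{enumerate}

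Until Section~\ref{app:ordered} we assume $\beta\le\beta_c$. No constant depends on $\beta$ or $L$.

\subsection{Connection probabilities and wavelet variances}

The \emph{type} $\ell(u)$ of a vertex is the least $k\ge0$ such that every vertex in the cluster of $u$ is at distance less than $2^k$ from $u$. For $k\ge1$, the event $\{\ell(u)\ge k\}$ is increasing and depends only on the edges of $\Lambda_{2^{k-1}}(u)$. Define
\[
a_k=\PP^1_{\Lambda_{2^k}(0)}(\ell(0)\ge k),\qquad\chi_i=\sum_{k=0}^i4^ka_k^2,\qquad b_i=2^i\chi_i^{1/2}.
\]
We have $a_0=\chi_0=b_0=1$, and $a_k$ is nonincreasing by (R2). It follows that
\begin{equation}\label{eq:doubling}
\chi_i\le\chi_{i+1}\le5\chi_i,\qquad2b_i\le b_{i+1}\le5b_i .
\end{equation}

\begin{lemma}\label{lem:arm}
Under any boundary condition on $\Lambda_{2^k}(u)$, the event $\{\ell(u)=k\}$ has probability at least $c\,a_k$, and $\{\ell(u)\ge k\}$ has probability at most $a_k$.
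\end{lemma}

\begin{proof}
The upper bound is (R2). For $k=0$, the lower bound follows by closing the four edges at $u$. Let $k\ge1$, $r=2^{k-1}$ and $\Lambda=\Lambda_{2r}(u)$. If $\ell(u)\ge k$ and $A_r(u)$ is not crossed, then $\ell(u)=k$. Conditioning on the edges of $\Lambda_r(u)$ and using (R3), we get for the measure $\PP'$ with any boundary condition
\begin{equation}\label{eq:arm}
\PP'(\ell(u)=k)\ge c_0\,\PP'(\ell(u)\ge k)\ge c_0\,\PP^0_\Lambda(\ell(u)\ge k).
\end{equation}
Under $\PP^1_\Lambda$, condition on the set of vertices connected to $\partial\Lambda$. The remaining subgraph carries its free measure, which is dominated by $\PP^0_\Lambda$. If $\ell(u)=k$, the cluster of $u$ lies in this subgraph. Hence $\PP^0_\Lambda(\ell(u)\ge k)\ge\PP^1_\Lambda(\ell(u)=k)\ge c_0a_k$, where the last step is the first inequality of \eqref{eq:arm}. Inserting this in \eqref{eq:arm} gives the lower bound $c_0^2a_k$.
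\end{proof}

For two vertices, let $\kappa=\kappa(u,v)$ be the largest $k\ge0$ with $2^{k+1}<|u-v|$, and $\kappa=0$ if there is none. When $\kappa\ge1$, the boxes of radius $2^\kappa$ around $u$ and $v$ are disjoint. Conditioning successively in these boxes gives
\begin{equation}\label{eq:two}
\PP(\ell(u)\ge k,\ \ell(v)\ge k')\le a_{k\wedge\kappa}\,a_{k'\wedge\kappa},\qquad\PP(u\leftrightarrow v)\le a_\kappa^2 .
\end{equation}
These bounds are trivial when $\kappa=0$. They remain true given any edges outside the two boxes. For fixed $u$, at most $C4^k$ vertices $v$ have $\kappa(u,v)=k$, so
\begin{equation}\label{eq:sum}
\sum_{v:\,|v-u|\le2^i}a_{\kappa(u,v)}^2\le C\chi_i .
\end{equation}

By (R1), $\E[g(\sigma(u))g(\sigma(v))]=\PP(u\leftrightarrow v)$. Each coordinate of $\bar x_j$ is the inner product of $g(\sigma)$ with a vector of norm at most $4$ and support of diameter at most $C2^j$, plus independent noise of variance at most $1/\nu$. The Schur test and \eqref{eq:doubling}, \eqref{eq:two}, \eqref{eq:sum} give
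\begin{equation}\label{eq:pottsvar}
\gamma_j^2\le C\chi_j\qquad(1\le j\le J+1).
\end{equation}

\subsection{Clusters inside a box}

\begin{lemma}\label{lem:number}
Under any boundary condition on $A_r(u)$, the expected number of components of the open edges of $A_r(u)$ that cross it is at most $1/c_0$.
\end{lemma}

\begin{proof}
Reveal, one at a time, the components in the annulus of the vertices of its inner boundary. Stop when $t$ crossing components have been fully revealed. All annulus edges leaving the revealed components are closed. So the boundary condition induced on the unrevealed edges can only wire together vertices on the boundary of the annulus. By (R2), these edges are dominated by $\PP^1_{A_r}$. By (R3), they contain another crossing with probability at most $1-c_0$. Thus there are at least $t$ crossing components with probability at most $(1-c_0)^t$.
\end{proof}

A \emph{box of level $i$}, where $2^{i+4}\le L$, is a box $B=\Lambda_{2^{i+2}}(o)$. Its core is $B'=\Lambda_{2^i}(o)$. Let $\mathcal C_B$ be the set of clusters that contain a vertex $u\in B'$ with $\ell(u)\le i$, and put
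\[
V_B=\sum_{\Gamma\in\mathcal C_B}|\Gamma|^2 .
\]
These clusters lie in $\Lambda_{2^{i+1}}(o)$, and $\mathcal C_B$ is determined by the edges of $B$. The next lemma plays the role of Lemma~3.1 of \citet{cgn}. Away from $\beta_c$ the box may contain no large cluster, so we have to count clusters of all sizes.

\begin{lemma}\label{lem:good}
There is $c_1>0$ such that, given any configuration outside a box $B$ of level $i$, the event
\begin{equation}\label{eq:good}
c_1b_i^2\le V_B\le b_i^2/c_1
\end{equation}
has conditional probability at least $c_1$.
\end{lemma}

\begin{proof}
All expectations are conditional on the edges outside $B$. The boxes and annuli used below lie in $B$, so the previous estimates apply. By \eqref{eq:two} and \eqref{eq:sum},
\[
\E V_B\le\sum_{u,v\in\Lambda_{2^{i+1}}(o)}a_{\kappa(u,v)}^2\le Cb_i^2 .
\]
For $k\le i$, let $n_{\Gamma,k}$ be the number of vertices of type $k$ in $\Gamma\cap B'$. Let $\mathcal N_k$ be the number of clusters with $n_{\Gamma,k}>0$. Define
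\[
U=\sum_{k\le i}\sum_\Gamma4^ka_k\,n_{\Gamma,k},\qquad S=\sum_{k\le i}16^ka_k^2\,\mathcal N_k .
\]
Since $\sum_kn_{\Gamma,k}^2\le|\Gamma|^2$, the Cauchy--Schwarz inequality gives $U^2\le S\,V_B$.

We first show that $\E\mathcal N_k\le C4^{i-k}$. For $k\le2$, use $\mathcal N_k\le|B'|$. For $k\ge3$, cover $B'$ by $C4^{i-k}$ boxes $\Lambda_r(v)$ with $v\in B'$ and $r=2^{k-3}$. A vertex of type $k$ in $\Lambda_r(v)$ is connected to distance $4r$, so its cluster contains a component crossing $A_r(v)$. Distinct clusters contain distinct components, and Lemma~\ref{lem:number} gives the bound. Consequently $\E S\le C4^i\chi_i=Cb_i^2$.

Next, Lemma~\ref{lem:arm} gives $\E U\ge c|B'|\chi_i\ge cb_i^2$. For the second moment, note that $\sum_{k\le i}4^ka_k\le2b_i$ by the Cauchy--Schwarz inequality. With $\kappa=\kappa(u,v)$, \eqref{eq:two} and \eqref{eq:sum} give
\[
\E U^2\le\sum_{u,v\in B'}\Big(\sum_{k\le i}4^ka_k\,a_{k\wedge\kappa}\Big)^2\le\sum_{u,v\in B'}(\chi_i+2b_ia_\kappa)^2\le C16^i\chi_i^2+Cb_i^2\,4^i\chi_i\le Cb_i^4 .
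\]
By the Paley--Zygmund inequality, $U\ge cb_i^2$ with probability at least $3c'$, for some constant $c'>0$. By Markov's inequality with a large enough $C$, each of the events $\{S>Cb_i^2\}$ and $\{V_B>Cb_i^2\}$ has probability at most $c'$. So with probability at least $c'$ we have $cb_i^2\le U^2/S\le V_B\le Cb_i^2$.
\end{proof}

A box that satisfies \eqref{eq:good} is called \emph{good}.

\subsection{Fisher information of the renormalized field}

\begin{proposition}\label{prop:fisher}
For $0\le j\le J$, $\Tr\F(x_j)/d_j\le C/\chi_j$.
\end{proposition}

\begin{proof}
By stationarity it suffices to bound the diagonal entry of $\F(x_j)$ at the pixel $0$. We will write $x_j$ as a linear image of a vector $Y$ of fixed dimension, plus a conditionally independent remainder.

\paragraph{Step 1: the scaling functions on a cell.}
For $u$ in the cell $\{0,\dots,2^j-1\}^2$, let
\[
\Phi(u)=\big(2^j\phi_j(u+2^jk)\big)_{k\in\{0,\dots,M-1\}^2}\in\R^{M^2},
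\]
with $\phi_j$ as in Appendix~\ref{app:power}. All other translates of $\phi_j$ by $2^j\Z^2$ vanish on the cell. A signal $f$ supported in the cell therefore contributes $2^{-j}\,\Pi\sum_uf(u)\Phi(u)$ to $x_j$. Here the linear map $\Pi$ sends the $k$th basis vector to the basis vector of the pixel $-k$ modulo $2^{-j}L$.

There is a constant $j_0$ such that the following holds for $j\ge j_0$. Cut the cell into $4^{j_0}$ \emph{squares} of side $2^{j-j_0}$. Then $|\Phi|\le C$, and for every $\theta\in\R^{M^2}$,
\begin{equation}\label{eq:adapted}
\text{there is a square on which $\theta\cdot\Phi$ has constant sign and $|\theta\cdot\Phi|\ge c|\theta|$.}
\end{equation}
For the Haar wavelet this is clear, since $M=1$ and $\Phi=1$. Otherwise $\phi$ is uniformly continuous, $\int\phi=1$, and $2^j\phi_j(u)=\int\phi(2^{-j}(u+v))\phi(v)\,\mathrm dv$. Hence $\Phi(u)-(\phi(2^{-j}u+k))_k\to0$ uniformly in $u$ as $j\to\infty$. Linear independence passes to tensor products. By compactness of the unit sphere it gives $\max_{v\in[0,1]^2}|\sum_k\theta_k\phi(v+k)|\ge2c|\theta|$. For $j_0$ large, the square corresponding to a maximizer satisfies \eqref{eq:adapted}. A consequence of \eqref{eq:adapted} is
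\begin{equation}\label{eq:gram}
\textstyle\sum_u\Phi(u)\Phi(u)^\top\ge c\,4^j\,\Id .
\end{equation}

For $j<j_0$, the noise and Lemma~\ref{lem:mix} give $\F(x_j)\le\nu^{-1}\Id$, which suffices because $\chi_j\le5^{j_0}$. From now on $j\ge j_0$.

\paragraph{Step 2: selecting clusters of every level.}
For each $0\le i\le j-j_0-4$, fix $4^{j-j_0-4-i}$ disjoint boxes of level $i$ in each square. Call the level $i$ \emph{good} if, in every square, at least $2^{j-i}$ of these boxes are good. All other levels $i\ge0$ are called \emph{bad}, including those above $j-j_0-4$. Let $i_*\le j$ be the smallest bad level.

By Lemma~\ref{lem:good}, the number of good boxes of level $i$ in a square dominates a binomial variable with parameters $4^{j-j_0-4-i}$ and $c_1$. When $j-i$ exceeds a constant, $2^{j-i}$ is less than half its mean, and Chernoff's bound gives
\begin{equation}\label{eq:istar}
\PP(i_*=i)\le C\exp(-c\,4^{j-i}).
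\end{equation}
Increasing $C$ makes \eqref{eq:istar} true for all $0\le i\le j$.

For each $i<i_*$, select the first $2^{i_*-i}$ good boxes of level $i$ in each square. Let $\mathcal C$ be the union of the sets $\mathcal C_B$ over all selected boxes. It is a function of the edges. For $\Gamma\in\mathcal C_B$, the function $\rho*\mathbf 1_\Gamma$ is nonnegative and supported in $B$, with mass between $|\Gamma|$ and $4|\Gamma|$. Put $v_\Gamma=\sum_u(\rho*\mathbf 1_\Gamma)(u)\Phi(u)$. Then
\begin{equation}\label{eq:v}
|v_\Gamma|\le C|\Gamma|,\qquad\text{and}\qquad|\theta\cdot v_\Gamma|\ge c|\theta||\Gamma|\ \text{ if $B$ lies in the square of \eqref{eq:adapted}.}
\end{equation}

The noise $\zeta$ is the sum of a white noise of variance $\nu$ and an independent Gaussian field. By \eqref{eq:gram}, the white noise in the cell contributes $2^{-j}\Pi Z'$ to $x_j$, where $Z'$ is Gaussian with covariance at least $c_24^j\Id$ for a constant $c_2>0$. Since $2^{i_*}\le4^j$, given the edges we may write $Z'=(c_22^{i_*})^{1/2}Z+Z''$, with $Z$ standard Gaussian and independent of $Z''$. Define
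\[
Y=\frac1{b_{i_*}}\Big(\sum_{\Gamma\in\mathcal C}\epsilon_\Gamma v_\Gamma+(c_22^{i_*})^{1/2}Z\Big).
\]
Then
\begin{equation}\label{eq:decomp}
x_j=2^{-j}b_{i_*}\,\Pi Y+R,
\end{equation}
where $R$ is independent of $Y$ given the edges. In Steps 3 and 4 the edges are fixed, and the constants do not depend on them.

\paragraph{Step 3: tails of $Y$.}
By \eqref{eq:doubling}, $b_i\le2^{i-i_*}b_{i_*}$ for $i\le i_*$. With \eqref{eq:good} and \eqref{eq:v}, this gives
\[
\sum_{\Gamma\in\mathcal C}|v_\Gamma|^2\le C\sum_{i<i_*}2^{i_*-i}b_i^2\le Cb_{i_*}^2 .
\]
Also $2^{i_*}\le b_{i_*}^2$. Hoeffding's inequality therefore yields $\PP(|Y|>r)\le C\e^{-cr^2}$.

\paragraph{Step 4: characteristic function of $Y$.}
There is $t_0>0$ such that $|\E\,\e^{\mathrm it\epsilon_\Gamma}|\le\e^{-t^2/4}$ for $|t|\le t_0$. A cluster of a good box of level $i$ has $|v_\Gamma|\le C|\Gamma|\le C'b_i$. Put $c_3=t_0/C'$ and $\alpha=\log2/\log5$. Let $|\theta|>c_3$ and $\lambda=|\theta|/b_{i_*}$. There are two cases.

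Suppose that $\lambda\le c_3$. As $b_0=1$, there is a largest $i\ge0$ with $\lambda b_i\le c_3$. We have $i<i_*$, because $\lambda b_{i_*}>c_3$. By \eqref{eq:doubling}, $\lambda b_i\ge c_3/5$. Consider the $2^{i_*-i}$ selected boxes of level $i$ in the square given by \eqref{eq:adapted}. Their clusters are distinct, and each satisfies $c\lambda|\Gamma|\le|\theta\cdot v_\Gamma|/b_{i_*}\le t_0$. Keeping only their factors in the characteristic function, and using \eqref{eq:good},
\[
|\E\,\e^{\mathrm i\theta\cdot Y}|\le\exp(-c\,2^{i_*-i}\lambda^2b_i^2)\le\exp(-c\,2^{i_*-i})\le\exp(-c|\theta|^\alpha).
\]
The last step uses $5^{i_*-i}\ge b_{i_*}/b_i\ge|\theta|/c_3$.

Suppose that $\lambda>c_3$. Then $\lambda^2\ge c\lambda^\alpha$, and $2^{i_*}\ge b_{i_*}^\alpha$ because $b_{i_*}\le5^{i_*}$. The Gaussian factor gives
\[
|\E\,\e^{\mathrm i\theta\cdot Y}|\le\exp(-c_22^{i_*}\lambda^2/2)\le\exp(-c|\theta|^\alpha).
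\]
Thus $|\E\,\e^{\mathrm i\theta\cdot Y}|\le C\exp(-c|\theta|^\alpha)$ for all $\theta$.

\paragraph{Step 5: averaging over the edges.}
Let $\mathcal G$ be generated by the edges and $R$. By Steps 3 and 4 and Lemma~\ref{lem:smooth}, $\Tr\F(Y|\mathcal G)\le C$. Apply Lemma~\ref{lem:mix} to \eqref{eq:decomp}, taking for $v$ the basis vector of index $0$ multiplied by $2^j/b_{i_*}$. Using \eqref{eq:doubling} and \eqref{eq:istar},
\[
\F(x_j)_{00}\le C\,4^j\,\E[b_{i_*}^{-2}]\le\frac{C4^j}{b_j^2}\sum_{i=0}^j25^{\,j-i}\exp(-c\,4^{j-i})\le\frac C{\chi_j}. \qedhere
\]
\end{proof}

Proposition~\ref{prop:fisher}, \eqref{eq:pottsvar} and \eqref{eq:doubling} give $\mathcal K_j\le C\chi_j/\chi_{j-1}\le C$ for $1\le j\le J+1$. Corollary~\ref{cor:criterion} then gives $\Err\le C\delta$. Since the graded schedule has at most $2/\delta$ steps, this proves Theorem~\ref{thm:potts} for $\beta\le\beta_c$.

\subsection{The ordered phase}\label{app:ordered}

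Fix $\beta>\beta_c$ and let $L\to\infty$. The torus measure dominates the free measure on a square. By (R4), the largest cluster $\Gamma_1$ has density at least $\vartheta-o(1)$ in probability.

By (R2), the expected density of vertices of type at least $k$ is at most $a_k$ for large $L$. Moreover $\limsup_ka_k\le\vartheta$. Indeed, for fixed $r$ and large $k$ we have $a_k\le\PP^1_{\Lambda_{2^k}}(0\leftrightarrow\partial\Lambda_r)$, and this tends to $\vartheta$ as $k\to\infty$ and then $r\to\infty$. Vertices of type less than $k$ lie in clusters of size at most $4^{k+1}$. It follows that $|\Gamma_1|/L^2\to\vartheta$ and $L^{-4}\sum_{\Gamma\ne\Gamma_1}|\Gamma|^2\to0$ in probability, and hence in mean since both are bounded.

By (R1), $L^{-1}x_J-\|\rho\|_1\vartheta\,\epsilon_{\Gamma_1}\to0$ in mean square. So $x_J/\gamma_{J+1}$ converges in law to a variable with finitely many values. By lower semicontinuity of the KL divergence, $D(0)\to\infty$ at stage $J+1$. Then $\Omega_{J+1}(1)\to\infty$ by \eqref{eq:D}, and Theorem~\ref{thm:entropy}(ii) gives $\Err\ge e_{J+1}\to\infty$ for any fixed schedule. \qed

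\section{Proof of Proposition~\ref{prop:phi4}}\label{app:phi4}

Integration by parts gives $\E[x\cdot\nabla E(x)]=d$. The interaction term contributes a nonnegative amount, so stationarity yields $4\E[x(0)^4-x(0)^2]\le1$. Hence $\E x(0)^2\le2$. A second integration by parts gives $\F(x)=\E\nabla^2E(x)\le C(1+\beta)\Id$.

The map $x\mapsto x_j$ has orthonormal rows, so by Lemma~\ref{lem:mix} the same bound holds for $\F(x_j)$. By Parseval's identity,
\[
\textstyle\sum_jm_j(1+\mathcal K_j)\le d+C(1+\beta)\sum_jm_j\gamma_j^2=d+C(1+\beta)\,\E|x|^2\le C(1+\beta)\,d .
\]
The first claim follows from \eqref{eq:chain} and \eqref{eq:fisher}. For the second, use at stage $j$ the graded schedule with $\delta=c\,\eps/(1+\mathcal K_j)$. Then $e_j\le\eps$ and $N_j\le C(1+\mathcal K_j)/\eps$. \qed

\end{document}
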